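# When Does Pre-selection Beat Earliest-$k$ Stopping in Multicast Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that multicasts status updates to $n$ nodes can replace an update after the earliest $k$ acknowledgements, or after hearing from a group of $k$ nodes drawn at random for that update. Zhong, Soljanin and Yates observed numerically that the first scheme, properly tuned, gives the lower average age. We determine how far this is true for i.i.d. continuous link delays with finite variance, instantaneous feedback and zero wait. For shifted exponential delays, it holds for all parameter values when $n\ge4$, and can fail when $n=2$ or $3$. For general delays, it can fail for every $n\ge2$. However, the best earliest-$k$ age never exceeds $15/14$ times any pre-selected age, and this constant is sharp. The worst-case ratio tends to $1$ as $n\to\infty$. In that limit, a group of fixed size ties with the best threshold only if the delay is uniform on an interval starting at zero.

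## I. Introduction

Sensor networks and connected vehicles often deliver the same time-stamped data to many receivers. The age of information [2], which is the time elapsed since a receiver's newest update was generated, measures how fresh that data is. When link delays are random, a multicast source must decide how long to serve slow receivers before it starts a new update.

Zhong, Soljanin and Yates [1] proposed two rules. The *earliest $k$* scheme stops at the $k$-th acknowledgement. The *pre-selected $k$* scheme draws $k$ nodes for each update and stops when all of them have responded, so it needs feedback from only those nodes. For shifted exponential delays, the experiments in [1] favor the earliest $k$ scheme.

Later work extended earliest $k$ stopping to multihop networks [3] and multiple streams [4]. A fixed priority group was studied in [5], and fixed and random deadlines were compared in [6]. To our knowledge, the comparison in [1] has been neither proved nor refuted, and no distribution-free bound relates the two schemes.

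Pre-selection amounts to randomizing the threshold. Randomizing a cutoff cannot improve the mean completion time of a restarted task [7] or the mean peak age of a single link [8]. Average age is a sum of two ratios with different denominators, so those arguments do not apply. Even on one link, the optimal preemption rules computed in [9] are state dependent.

We therefore ask: *can listening to a pre-selected group beat every earliest $k$ threshold, and by how much?* For i.i.d. continuous delays with finite variance it can, and the largest possible ratio of ages is $15/14$.

Sec. II gives the model. Sec. III derives the exact age of a random threshold, which corrects a formula in [1]. It then treats shifted exponential delays, general delays and large networks, and bounds the loss in the opposite direction for delays with increasing failure rate. Sec. IV gives examples and Sec. V concludes.

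## II. System Model and Metric

We use the model of [1]. An update needs service time $X_i>0$ to reach node $i\in\{1,\dots,n\}$, where $n\ge2$. Service times are i.i.d. over nodes and updates, with continuous CDF $F$ and $\mathrm E[X^2]<\infty$. Acknowledgements are instantaneous. When the stopping rule fires, unfinished transmissions are cancelled and a fresh update starts immediately. These assumptions hold throughout.

The metric is the long-run time-average age at a node. We write $\Delta_{(k)}$ for its value under earliest $k$ stopping. We write $\Delta^S_{(k)}$ for its value under pre-selection, with the group drawn uniformly and independently for each update. The schemes coincide when $k=n$. Define
$$
\Delta^E=\min_{1\le j\le n}\Delta_{(j)},\qquad 
R_n=\sup_F\max_{1\le k\le n}\frac{\Delta^E}{\Delta^S_{(k)}} .
$$

## III. Age Analysis

### A. Order Statistics Notation

Let $X_{j:n}$ be the $j$-th smallest service time, $\mu_j=\mathrm E[X_{j:n}]$ and $\mu_0=0$. Put
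$$
A_j=\frac nj\,\mathrm E[\min(X_1,X_{j:n})]=\frac1j\sum_{i=1}^j(n-i+1)(\mu_i-\mu_{i-1}),\qquad
B_j=\frac{\mathrm E[X_{j:n}^2]}{2\mu_j}. \tag{1}
$$
We write $A_j^{(m)}$ for $A_j$ in a network of $m$ nodes.

The sequence $jA_j$ is nondecreasing, and
$$
2B_j\ge\mu_j\ge jA_j/n. \tag{2}
$$
The sequence $B_j$ is also nondecreasing, by the standard likelihood ratio ordering of order statistics. Indeed, the likelihood ratio of $X_{j+1:n}$ to $X_{j:n}$ is proportional to $F/(1-F)$. The same holds after size-biasing, and $2B_j$ is the size-biased mean.

### B. Stopping at a Random Threshold

Suppose each update stops at the $K$-th acknowledgement, where $K$ has PMF $q$ and is drawn afresh, independently of the delays. The service interval is $Y=X_{K:n}$.

**Theorem 1.** *The average age under a random threshold is*
$$
\frac{\mathrm E[\min(X_1,Y)]}{\mathrm E[K]/n}+\frac{\mathrm E[Y^2]}{2\mathrm E[Y]}
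=\sum_j\pi_jA_j+\sum_j\omega_jB_j, \tag{3}
$$
*where $\pi_j=jq_j/\mathrm E[K]$ and $\omega_j=\mu_jq_j/\mathrm E[Y]$. In particular, $\Delta_{(j)}=A_j+B_j$.*

*Proof.* Let $Z$ be the age of node 1 at the start of an interval. It is independent of that interval's $(X_1,Y)$. The interval contributes area $Y^2/2+Z\min(X_1,Y)$ and ends with age $Y+Z\mathbf 1\{X_1>Y\}$.

After the first delivery, this recursion agrees with its stationary ergodic solution. That solution has mean $\mathrm E[Y]/\Pr[X_1\le Y]$, and $\Pr[X_1\le Y]=\mathrm E[K]/n$. The ergodic theorem gives the left side of (3). Conditioning on $K$ gives the right side. ∎

Since $\mu_j$ and $B_j$ are both nondecreasing, Chebyshev's sum inequality gives
$$
\sum_jq_jB_j\le\sum_j\omega_jB_j . \tag{4}
$$

The overall rank of the $l$-th fastest member of a random group of $m$ nodes is independent of the delays. It has mean $l(n+1)/(m+1)$ and PMF
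$$
q^{l,m}_j=\binom{j-1}{l-1}\binom{n-j}{m-l}\Big/\binom nm .
$$
Let $\pi^{l,m}$ be the corresponding weights in (3). Pre-selection is the case $l=m=k$.

**Corollary 1.** *With $\theta=(m+1)/(n+1)$,*
$$
\pi^{l,m}=\theta q^{l,m}+(1-\theta)q^{l+1,m+1},\qquad
\sum_j\pi^{l,m}_jA_j=\theta A_l^{(m)}+(1-\theta)A_l^{(m+1)}. \tag{5}
$$
*In particular,*
$$
\Delta^S_{(k)}=\frac{k+1}{n+1}\mathrm E[X]+\frac{n-k}{n+1}A_k^{(k+1)}+\frac{\mathrm E[X_{k:k}^2]}{2\mathrm E[X_{k:k}]}. \tag{6}
$$

*Proof.* The first identity is Pascal's rule applied to $\pi_j^{l,m}\propto\binom jl\binom{n-j}{m-l}$.

Node 1 belongs to the group with probability $m/n$, and then $\min(X_1,Y)$ has mean $lA_l^{(m)}/m$. Otherwise its mean is $lA_l^{(m+1)}/(m+1)$, because adding node 1 to the group would leave $\min(X_1,Y)$ unchanged. Dividing by $\mathrm E[K]/n$ gives the second identity. ∎

Formula (6) differs from [1, Theorem 3]. That derivation treats the number of intervals between deliveries as independent of their lengths, but an unselected node is more likely to be served in a long interval.

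### C. Shifted Exponential Service

**Theorem 2.** *Let $F(x)=1-e^{-\lambda(x-c)}$ for $x\ge c$. If $n\ge4$, then $\Delta^E<\Delta^S_{(k)}$ for all $\lambda>0$, $c\ge0$ and $k<n$. If $n\in\{2,3\}$, then $\Delta^S_{(n-1)}<\Delta^E$ for some $\lambda,c>0$.*

*Proof.* Scale so that $\lambda=1$. Let $H_n=\sum_{i\le n}1/i$ and $H_n^{(2)}=\sum_{i\le n}1/i^2$. Then
$$
\mu_j=c+H_n-H_{n-j},\qquad \operatorname{Var}X_{j:n}=H_n^{(2)}-H_{n-j}^{(2)},\qquad A_j=1+cn/j .
$$
With $\phi(\mu,v)=(\mu+v/\mu)/2$, the age (3) becomes
$$
1+cn/\mathrm E[K]+\phi(\mathrm E[Y],\operatorname{Var}Y). \tag{7}
$$
The first two rows of Table II, computed from (7), settle $n=2,3$.

Now let $n\ge4$. The function $\phi$ increases in $v$. Its slope in $\mu$ is at most $1/2$, and is nonnegative when $\mu^2\ge v$. The spacing $X_{j:n}-X_{j-1:n}$ is exponential with mean $d=1/(n-j+1)$ and is independent of $X_{j-1:n}$. Hence $B_j-B_{j-1}=d(1-B_{j-1}/\mu_j)$. Since $\mu_j-d\le2B_{j-1}\le\mu_j$,
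$$
\frac d2\le B_j-B_{j-1}\le\frac{d(\mu_j+d)}{2\mu_j}. \tag{8}
$$
Let $K$ and $Y$ refer to pre-selection, so $\mathrm E[Y]=c+H_k$ and $\operatorname{Var}Y=H_k^{(2)}$. Put $z=n-\mathrm E[K]=(n-k)/(k+1)$.

*Case $z\ge1$.* Let $r=\lfloor z\rfloor$ and $j=n-r=\lceil\mathrm E[K]\rceil\ge3$. Choose $t\in[0,1)$ with $t/(j-1)+(1-t)/j=1/\mathrm E[K]$. Then
$$
t=(z-r)(j-1)/\mathrm E[K]\ge2(z-r)/3 .
$$
By (8),
$$
\Delta^E\le t\Delta_{(j-1)}+(1-t)\Delta_{(j)}\le1+\frac{cn}{\mathrm E[K]}+B_j-\frac{t}{2(r+1)} .
$$
Since $\operatorname{Var}X_{j:n}<1\le\operatorname{Var}Y$, we have $B_j<\phi(\mathrm E[Y],\operatorname{Var}Y)+(\mu_j-\mathrm E[Y])^+/2$. It therefore suffices to show that $H_n-H_k-H_r\le t/(r+1)$.

Now $H_n-H_k\le\ln\frac{n+1/2}{k+1/2}\le\ln(1+4z/3)$. The function
$$
\ln(1+4z/3)-H_r-\frac{2(z-r)}{3(r+1)}
$$
increases in $z$ on $[r,r+1]$. For $r=1$, its value at the right endpoint is $\ln(11/3)-4/3<0$. The endpoint value decreases with $r$, because
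$$
\ln\frac{4r+11}{4r+7}<\frac1{r+5/3}\le\frac1{3(r+1)}+\frac2{3(r+2)} .
$$
So the function is negative, as required.

*Case $z<1$.* Let $K'$ equal $n-1$ with probability $z$, and $n$ otherwise, so that $\mathrm E[K']=\mathrm E[K]$. Its service interval satisfies
$$
\mathrm E[Y']=c+H_n-z\le\mathrm E[Y],\qquad \operatorname{Var}Y'=H_n^{(2)}-z^2\le\operatorname{Var}Y .
$$
Also $\mathrm E[Y']^2\ge\operatorname{Var}Y'$, since $(H_n-z)^2+z^2\ge H_n^2/2>2$. By (7), the age $\Delta'$ of $K'$ is at most $\Delta^S_{(k)}$.

Let $\pi,\omega$ be the weights of $n-1$ in (3) for $K'$. The odds of $\omega$ are $\eta$ times the odds of $\pi$, where
$$
\eta=\frac{n(\mu_n-1)}{(n-1)\mu_n}.
$$
If $\mu_n<n$, then $\omega<\pi$, and so $\Delta'>\pi\Delta_{(n-1)}+(1-\pi)\Delta_{(n)}\ge\Delta^E$.

If $\mu_n\ge n$, then $\omega\le\eta\pi$, and (8) gives
$$
\Delta'-\Delta_{(n)}=\frac{\pi c}{n-1}-\omega(B_n-B_{n-1})
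\ge\frac{\pi n}{n-1}\Big[\frac{\mu_n-H_n}{n}-\frac12+\frac1{2\mu_n^2}\Big].
$$
For $n\ge5$ the bracket is positive because $H_n<n/2$. For $n=4$ it increases in $\mu_n\ge4$ and equals $1/96$ at $\mu_n=4$. ∎

### D. General Service Times

**Theorem 3.** *For every $n\ge2$, every $k$ and every continuous $F$ with finite variance,*
$$
\Delta^E\le\tfrac{15}{14}\,\Delta^S_{(k)} .
$$
*Moreover,*
$$
\inf_F\frac{\Delta^S_{(n-1)}}{\Delta^E}=1-\frac{2}{n(n+1)(3n-1)}. \tag{9}
$$
*Hence $1<R_n\le15/14$ for all $n\ge2$, and $R_2=15/14$.*

*Proof. Step 1: an example.* Let $X=1+pU+\ell\xi$, where $U$ is uniform on $[0,1]$, $\xi$ is an independent Bernoulli$(p)$ variable, and $np\ell^2=2/(n-1)$. As $p\to0$, every $\mu_j\to1$. Also $B_j\to1/2$ for $j<n$, while $B_n\to1/2+1/(n-1)$. Thus
$$
\Delta^E\to\frac32+\frac1{n-1},\qquad
\Delta^S_{(n-1)}\to\frac{n^2}{n^2-1}+\frac12+\frac1n .
$$
The ratio of these limits is the right side of (9).

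*Step 2: $k=n-1$.* Scale so that $\Delta^E=1$, which gives $B_j\ge1-A_j$. Here $q_{n-1}=1/n$ and $\pi_{n-1}=1/(n+1)$. Put $M=(n-1)A_{n-1}/n\le A_n$. By (2)–(4),
$$
\Delta^S_{(n-1)}\ge\frac{n-1}n+\frac{nM}{n^2-1}+\frac{M}{n(n+1)}+\frac1n\max\Big\{1-\frac{nM}{n-1},\frac M2\Big\}.
$$
The right side equals $1-M/(n(n^2-1))$ up to $M=2(n-1)/(3n-1)$ and increases afterwards. This proves (9).

*Step 3: $k\ge3$.* Keep $\Delta^E=1$ and let $a_j=\min\{A_j,(1+j/(2n))^{-1}\}$. By (2), $1-B_j\le a_j$. The sequence $ja_j$ is nondecreasing, so
$$
a_i-a_{i+1}\le\frac{a_i}{i+1}\le\frac{1-i/(3n)}{i+1}.
$$
For pre-selection,
$$
\sum_{j\le i}(q_j-\pi_j)=\frac{\binom ik}{\binom nk}\cdot\frac{n-i}{n+1}.
$$
We apply (3) and (4), sum by parts, and use $\binom ik/(i+1)\le\binom{i-1}{k-1}/k$. For every $k<n$ this gives
$$
\begin{aligned}
1-\Delta^S_{(k)}\le\sum_j(q_j-\pi_j)a_j
&\le\frac{n-k}{k(k+1)(n+1)}\sum_iq_i^{k,k+1}\Big(1-\frac i{3n}\Big)\\
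&\le\frac1{k(k+1)}\Big(1-\frac{k}{3(k+2)}\Big).
\end{aligned} \tag{10}
$$
The last expression is at most $1/15$ when $k\ge3$.

*Step 4: $k\in\{1,2\}$ and $n\ge k+2$.* These are the remaining cases. We reduce them to inequalities that involve neither $n$ nor $F$.

For a polynomial $G(u)$ vanishing at $0$, write
$$
\langle G\rangle=\int_0^\infty G(1-F(y))\,dy,\qquad
B[G]=\frac1{\langle G\rangle}\int_0^\infty y\,G(1-F(y))\,dy .
$$
If $Y$ has tail $G(1-F)$, then $B[G]=\mathrm E[Y^2]/(2\mathrm E[Y])$. The tail polynomial of $X_{l:m}$ is $T_{l,m}(u)=\sum_{i<l}\binom mi(1-u)^iu^{m-i}$. Also $A_l^{(m)}=\frac ml\langle uT_{l,m-1}\rangle$, with $T_{m,m-1}=1$.

Set $m=k+2$. Let $\gamma=1/5$ if $k=1$, and $\gamma=2/7$ if $k=2$. Average the ages $\Delta_{(j)}$ with weights $(1-\gamma)\pi^{m-1,m}+\gamma\pi^{m,m}$. By (4) and (5),
$$
\begin{aligned}
\Delta^E\le{}&\theta\big[(1-\gamma)A_{m-1}^{(m)}+\gamma A_m^{(m)}+B[L_1]\big]\\
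&+(1-\theta)\big[(1-\gamma)A_{m-1}^{(m+1)}+\gamma A_m^{(m+1)}+B[L_0]\big],
\end{aligned}
$$
where $L_1=(1-\gamma)T_{m-1,m}+\gamma T_{m,m}$ and $L_0=(1-\gamma)T_{m,m+1}+\gamma T_{m+1,m+1}$.

This bound and (6) are both affine in $\theta=(k+3)/(n+1)$, with coefficients free of $n$. It suffices to compare them at $\theta=0$ and $\theta=1$. With $\rho=15/14$, $G=T_{k,k}$ and $L=L_\theta$, the required inequality is
$$
B[L]-\rho B[G]\le\langle e\rangle . \tag{11}
$$
Here $\langle e\rangle$ is $\rho$ times the first two terms of (6), minus the $A$-terms of the bound. Table I lists the polynomials.

**Table I.** The four cases of (11).

| $k$ | $\theta$ | $L(u)$ | $e(u)$ |
|---|---|---|---|
| 1 | 1 | $(3u+9u^2-7u^3)/5$ | $u(47-186u+168u^2)/140$ |
| 1 | 0 | $(4u+18u^2-28u^3+11u^4)/5$ | $u^2(141-420u+308u^2)/105$ |
| 2 | 1 | $(8u+18u^2-32u^3+13u^4)/7$ | $u(15-66u+93u^2-40u^3)/42$ |
| 2 | 0 | $(10u+30u^2-80u^3+65u^4-18u^5)/7$ | $5u^2(30-111u+136u^2-54u^3)/84$ |

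Multiply (11) by $\langle G\rangle\langle L\rangle$ and write $y=\int_0^ydy'$. Both sides become integrals over $y_1<y_2<y_3$. Let $u\ge v\ge w$ be the values of $1-F$ at these points. We write arguments as subscripts and put $S_{vw}=G_vL_w+G_wL_v$.

The left integrand is $G_uL_w+S_{vw}-\rho(L_uG_w+S_{vw})$. The right integrand is $e_uS_{vw}+e_vS_{uw}+e_wS_{uv}$. Lemma 1 compares them and completes the proof. ∎

**Lemma 1.** *In each row of Table I, for $1\ge u\ge v\ge w\ge0$,*
$$
G_uL_w-\rho L_uG_w\le\big(e_u+\tfrac1{14}\big)S_{vw}+e_vS_{uw}+e_wS_{uv}. \tag{12}
$$

*Proof.* We may assume $w>0$. In each row, $L'/G'$ is a power of $1-u$ times a positive linear function, so it is unimodal. Its weighted running average $f=L/G$ is therefore unimodal, and $f_1=1$. Consequently,
$$
f_w>f_u\ \Longrightarrow\ u\text{ lies beyond the mode of }f\text{ and }1\le f_u\le f_v. \tag{13}
$$

*Rows with $k=2$.* The cubic factors of $e$ have minima on $[0,1]$ near $0.55$ and $0.70$, with values above $0.17$ and $0.41$. So $e\ge0$.

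After division by $G_w$, the left side of (12) is $G_u(f_w-\rho f_u)$ and the right side is at least $L_w/7$. By (13), it suffices to prove $f\le\rho+L/7$, that is, $L(14-2G)\le15G$. Since $L_1\le L_0$, only $L_0$ needs checking. With $s=1-u$,
$$
7\big[15G-L_0(14-2G)\big]=(1-s)\big[7(1+s)(3-8s^2)(1-2s^2)+18s^4(1-s)(5-2s)\big].
$$
The first term in the bracket is negative only when $3/8<s^2<1/2$. There it exceeds $-1$, while the second term exceeds $2$.

*Rows with $k=1$.* Now $G_u=u$. Put $\varepsilon_u=e_u/u$ and $P_u=\varepsilon_u+1/(14u)$. Dividing (12) by $uw$ gives
$$
f_w\le\rho f_u+v\,\Xi,\qquad
\Xi=P_u(f_v+f_w)+\varepsilon_v(f_u+f_w)+\varepsilon_w(f_u+f_v). \tag{14}
$$
The one-variable extrema quoted below are found by solving linear or quadratic equations.

*Row $\theta=1$.* Here $0.6\le f\le33/28$ and $\varepsilon\ge-0.033$, and $f\ge1$ wherever $\varepsilon<0$. The bound $1/u\ge3-9u/4$ gives $P\ge0.087$. If $\varepsilon_v$ or $\varepsilon_w$ is negative, then $f_v+f_w\ge1.6$ and
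$$
\Xi\ge(P_u-0.033)(f_v+f_w)-0.066f_u>0 .
$$
Thus $\Xi\ge0$ always, and we may assume $f_w>\rho f_u$.

By (13), $1\le f_u<1.1$ and $u>0.87$, so $P_u>0.159$. The same lower bound on $\Xi$ now gives $\Xi\ge0.126\cdot2.07-0.066\cdot1.1>0.18$. On the other hand,
$$
\frac{f_w-\rho f_u}{v}\le\frac{f_w-\rho}{w}=1.8-1.4w-\frac{33}{70w}\le1.8-2\sqrt{0.66}<0.18 .
$$

*Row $\theta=0$.* Here $0.8\le f\le1.4875$, $\varepsilon\ge-0.015$ and $e\ge-0.01$. On $[0,0.59]$, $e$ is nonnegative and unimodal. Since $P\ge0.056$, we have $\Xi\ge0.041\cdot1.6-0.03\cdot1.49>0$. So we may again assume $f_w>\rho f_u$. By (13), $1\le f_u<1.389$ and $u>0.63$.

Let $\Gamma(\tau)=\min_{0.63\le u\le1}(\rho f_u+\tau P_u)$. This function is concave and increasing, with $\Gamma(0)=\rho$. Replacing $1/u$ by its lower bound $2-u$ leaves a cubic in $u$. For $\tau=0.5,\ 1,\ 1.7$, its minima lie at $u=1$, $u\approx0.902$ and $u\approx0.835$, and exceed $1.24$, $1.37$ and $1.475$. By concavity,
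$$
\Gamma(\tau)\ge\Gamma_0(\tau):=\min\{\rho+\tau/3,\ 1.11+0.26\tau,\ 1.22+0.15\tau,\ 1.475\}.
$$
With $\kappa=v(f_u+f_v)$, inequality (14) follows from
$$
f_w-\kappa\varepsilon_w\le\Gamma_0(L_v+vf_w)+e_v(f_u+f_w). \tag{15}
$$

Suppose first that $v\ge1/2$. Then $1.2\le v+L_v\le\kappa\le2L_v\le2$. The cubics $f-1.2\varepsilon$ and $f-2\varepsilon$ are at most $1.433$ on $[0,1]$. So the left side of (15) is at most
$$
\min\{1.433,\ f_w+0.03\}.
$$
For $v\le0.59$, use $L_v\ge0.7375$ and $e_v\ge0$. For $v\ge0.59$, use $L_v\ge0.841$ and $e_v(f_u+f_w)\ge-0.029$. In both ranges the right side of (15) is at least
$$
\min\{1.446,\ 1.33+0.075f_w\}.
$$
Comparing these bounds separately for $f_w\le1.403$ and $f_w\ge1.403$ proves (15).

Suppose next that $v\le1/2$. Then $L_v+vf_w\ge2L_w$, $\kappa\varepsilon_w\ge(1+f_w)e_w$ and $e_v\ge\min\{e_w,0.019\}$. It suffices to show that
$$
\psi(w):=\Gamma_0(2L_w)+(1+f_w)\big(e_w+\min\{e_w,0.019\}\big)-f_w\ge0 .
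$$
If $w\le0.1$, then $f_w>\rho$ forces $w>0.08$, and so $\Gamma_0(2L_w)>1.12>f_w$.

On $[0.1,0.5]$, $\psi$ is a minimum of polynomials. On this interval,
$$
-9.9\le f''<0,\quad L''\le4.2,\quad e''\le0.64,\quad |f'|\le2.55,\quad |e'|\le0.2 .
$$
Each of those polynomials therefore has second derivative at most $20$, and lies at most $0.025$ below its chord on an interval of length $0.1$. At $w=0.1,0.2,0.3,0.4,0.5$, the values of $\psi$ exceed $0.079,\ 0.037,\ 0.033,\ 0.044,\ 0.060$. Hence $\psi>0$. ∎

### E. Large Networks

Let $x(\alpha)$ be the quantile function of $F$ and $I(\alpha)=\int_0^\alpha x$. For a fixed stopping fraction $\alpha$, and for a random fraction $U$ with density $g$, define
$$
\hat\Delta(\alpha)=\frac{I(\alpha)+(1-\alpha/2)x(\alpha)}{\alpha},\qquad
\hat\Delta[g]=\frac{\mathrm E[I(U)+(1-U)x(U)]}{\mathrm E[U]}+\frac{\mathrm E[x(U)^2]}{2\mathrm E[x(U)]}.
$$
By (6), $\Delta^S_{(k)}\to\hat\Delta[g_k]$ as $n\to\infty$, where $g_k(\alpha)=k\alpha^{k-1}$. The next theorem shows that no unimodal randomization helps in this limit.

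**Theorem 4.** *Let $x:(0,1)\to(0,\infty)$ be nondecreasing and square integrable. For every bounded unimodal density $g$ on $[0,1]$,*
$$
\hat\Delta[g]\ge\operatorname*{ess\,inf}_\alpha\hat\Delta(\alpha).
$$
*If $g>0$ on $(0,1)$, equality holds if and only if $x(\alpha)$ is proportional to $\alpha$.*

*Proof.* If the infimum is zero, the inequality is strict. Otherwise scale it to $1$. Let
$$
b=\frac{\mathrm E[U^2]}{2\mathrm E[U]}\le\frac12,\qquad r=\frac{\mathrm E[x(U)]}{\mathrm E[U]} .
$$
Expanding $\mathrm E[(x(U)-rU)^2]\ge0$ shows that the second term of $\hat\Delta[g]$ is at least $\mathrm E[(U-b)x(U)]/\mathrm E[U]$. With $V(\alpha)=I(\alpha)-\alpha^2/2$, this gives
$$
\mathrm E[U]\,(\hat\Delta[g]-1)\ge\mathrm E[V(U)+(1-b)V'(U)]. \tag{16}
$$

Put $\beta(\alpha)=1-\alpha/2$ and $t=V/\beta^2$. The condition $\hat\Delta(\alpha)\ge1$ reads $V+\beta V'\ge0$, so $t'\ge0$ almost everywhere. Also
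$$
V+(1-b)V'=(1-b)\beta^2t'-\beta t\,(\alpha/2-b).
$$
Since $t(0)=0$, the right side of (16) equals $\int_0^1t'(s)\Lambda(s)\,ds$, where
$$
\Lambda(s)=(1-b)\beta(s)^2g(s)-\int_s^1g(\alpha)\beta(\alpha)(\alpha/2-b)\,d\alpha .
$$

If $s$ is to the right of a mode of $g$, the integral is at most $g(s)\beta(s)(1-s)(1/2-b)$. Thus $\Lambda(s)\ge0$.

Now let $s$ be to the left of the mode. The ratio $\beta(\alpha)/\alpha$ decreases and equals $(1-b)/(2b)$ at $\alpha=2b$. Moreover, $\mathrm E[U(U/2-b)]=0$. The integral is therefore at most
$$
\frac{1-b}{2b}\int_0^sg(\alpha)\alpha(b-\alpha/2)\,d\alpha\le\frac{(1-b)b^2}{3}\,g(s).
$$
Since $b\le\beta(s)$, again $\Lambda(s)\ge0$. This proves the inequality.

Equality requires $x(U)=rU$ almost surely. Conversely, if $x(\alpha)=r\alpha$, then both sides equal $r$. ∎

**Theorem 5.** *As $n\to\infty$, $R_n\to1$. If $F$ and $k$ are fixed and $F$ is not uniform on an interval starting at zero, then $\Delta^E<\Delta^S_{(k)}$ for all large $n$.*

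*Proof.* Consider quantile functions $x_n$ with $\int x_n^2\le C$ that converge to $x$ at its continuity points. At such a point $\alpha$, take $j=\lceil\alpha n\rceil$. Then $X_{j:n}\to x(\alpha)$ in probability. For all sufficiently large $y$ and $n$,
$$
\Pr[X_{j:n}>y]\le\big(2(C/y^2)^{1-\alpha}\big)^n\le y^{-4}.
$$
The first two moments therefore converge. Hence
$$
A_j\to\frac{I(\alpha)+(1-\alpha)x(\alpha)}\alpha,\qquad\text{and}\qquad
\Delta_{(j)}\to\hat\Delta(\alpha)\ \text{ if }x(\alpha)>0. \tag{17}
$$
Taking $x_n=x$ and applying Theorem 4 proves the second claim.

Suppose the first claim fails. Then for some $\delta>0$ there are instances with $n\to\infty$, $\Delta^E=1$ and $\Delta^S_{(k)}\le1-\delta$. By (10), $k$ is bounded, so we may take it constant. By (6), $\mathrm E[X_{k:k}^2]\le2\mathrm E[X_{k:k}]$, which gives $\int x_n^2\le4$. Helly's selection theorem provides a subsequential limit $x$.

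This limit is positive on $(0,1)$. Otherwise it vanishes at a continuity point $\alpha<\delta$. Then $A_j\to0$ by (17), so $\liminf B_j\ge1$. Since $\Pr[K<j]\le\alpha$, (4) gives $\liminf\Delta^S_{(k)}\ge1-\alpha$, a contradiction.

It follows from (17) that $\hat\Delta(\alpha)\ge1$ almost everywhere. In (6), $\mathrm E[X_{k:k}]$ converges by uniform integrability, and Fatou's lemma applies to the other expectations. Theorem 4 then gives $\liminf\Delta^S_{(k)}\ge\hat\Delta[g_k]\ge1$, again a contradiction. ∎

### F. The Loss from Pre-selection

No universal bound holds in the opposite direction. In the example of Step 1, take $\ell=p^{-3/4}$. Then $\Delta_{(n-1)}$ stays bounded as $p\to0$, while every $\Delta^S_{(k)}$ diverges. There is a bound when $F$ has increasing failure rate (IFR), meaning that $\ln(1-F)$ is concave.

**Theorem 6.** *If $F$ is IFR, then $\Delta^S_{(1)}\le2\Delta^E$ for every $n$. No smaller constant holds for all $n$ and all IFR distributions, even with the best group size.*

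*Proof.* We use two classical facts about IFR distributions with $F(0)=0$. The normalized spacings $(n-i+1)(X_{i:n}-X_{i-1:n})$ decrease stochastically in $i$ [10], and $\mathrm E[X^2]\le2\mathrm E[X]^2$ [11].

By (1), $A_i$ is nonincreasing. Fix $j$. The second term of (3) is at most $\mathrm E[X]=A_n\le A_j$. In the first term, $\pi_i=2i/(n(n+1))$, and $iA_i\le jA_j$ for $i<j$. Thus, by (2),
$$
\sum_i\pi_iA_i\le A_j\Big(1+\frac{j(j-1)}{n(n+1)}\Big)\le A_j+2B_j .
$$
Adding the two bounds gives $\Delta^S_{(1)}\le2\Delta_{(j)}$.

For exponential delays of mean one, (7) gives $\Delta_{(1)}=1+1/n$ and $\Delta^S_{(k)}\ge2$ for every $k$. ∎

## IV. Evaluation

Table II evaluates the exact formula (7) with $\lambda=1$. Optimal thresholds and group sizes appear in parentheses.

**Table II.** Minimum average age for shifted exponential service.

| $n$ | $c$ | Earliest $k$ | Pre-selected $k$ |
|---|---|---|---|
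| 2 | $7/10$ | 3.0841 (2) | **3.0775** (1) |
| 3 | $19/15$ | 4.0360 (2) | **4.0342** (2) |
| 4 | $9/5$ | **4.9151** (3) | 4.9240 (3) |
| 100 | $1$ | **3.524** (73) | 3.977 (3) |

In the first two rows, thresholds $n-1$ and $n$ nearly tie. Pre-selection mixes them, and (3) weights the two components of age differently. The shorter interval counts more in the $B$-term, where it is better, than in the $A$-term, where it is worse. The example behind $15/14$ takes this effect to its extreme: rare long delays create the tie without lengthening the mean service interval.

## V. Conclusion and Future Work

We have compared the two stopping schemes of [1] for i.i.d. continuous delays with finite variance. For shifted exponential delays, the preference for earliest $k$ stopping is valid for all parameters exactly when $n\ge4$. For general delays, pre-selection can win at every network size, but by a factor of at most $15/14$. This advantage vanishes uniformly as the network grows.

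We have not determined $R_n$ for $n\ge3$, or the rate at which it tends to $1$. Our results also assume that the group is redrawn for every update. A group that stays fixed, as in [5], and links with unequal or dependent delays remain to be studied.
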